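# The Global Attractor of Gradient Descent Dynamics in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow trajectories of a linear neural network with square loss exist for all positive times. We ask which of them exist for all negative times as well, that is, which weights can be the outcome of arbitrarily long training. These weights form the global attractor of the flow. We compare it with the algebraic variety of networks whose product is zero: the two sets have diffeomorphic complements, and the variety is the asymptotic cone of the attractor. Our main result is that, at every depth and for generic data, they have the same Hausdorff dimension. The codimension of the attractor is therefore independent of the data, and equals twice the learning coefficient of the architecture at the zero function. The attractor has larger dimension than the set of global minima exactly when some hidden layer has fewer than $d_x+d_y-1$ neurons. The proof rests on a general dimension bound for unstable sets of degenerate critical points, which we derive from the recent non-oscillation theorem for gradient trajectories.

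## 1. Introduction

Linear networks are among the few deep models whose training can be studied on the whole parameter space. Their square loss is non-convex, but it has no spurious local minimum [4, 10], and its saddle points have been classified to second order [1]. The gradient flow can be solved for special initializations [16]. For arbitrary ones, Chitour, Liao and Couillet [7] proved that every trajectory exists for all positive times and converges to a critical point; see also [3] and the survey [17]. With one hidden layer, they further showed that the saddles form normally hyperbolic manifolds.

These results describe the future of a trajectory. We ask about its past: *which networks can be the outcome of arbitrarily long training, and how many of them are there?* Call this set $\mathcal E$. We will see that it attracts each level set of the invariants of [7] uniformly, so it is the global attractor of the flow. It contains the global minima, and one might expect it to be not much larger.

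We show that its size is governed by a different set, the variety $\mathcal Z$ of networks that compute the zero map. For every depth and generic data,
$$\dim_{\rm H}\mathcal E=\dim\mathcal Z .$$
For instance, if all widths equal $d$ and there are at least $d$ weight matrices, the global minima have codimension $d^2$, whereas the attractor has codimension $d(d+1)/2$. The codimension of $\mathcal Z$ was computed by Pepin Lehalleur and Rimányi [14]. Using work of Aoyagi [2], they identified it with twice the learning coefficient, a quantity that controls Bayesian generalization error. Our result gives this number a meaning for deterministic training.

The lower bound on the dimension is topological. For the upper bound, normal hyperbolicity is not available beyond one hidden layer: trajectories can leave a saddle at polynomial speed, with Hessian eigenvalues of many different sizes. We replace it by two statements. The first bounds the number of negative Hessian eigenvalues, up to an error of the order of the gradient, on a whole neighborhood of any critical point. The second turns such a count into a dimension bound, for any polynomial gradient flow. It uses the non-oscillation theorem of the recent preprints [18, 19], which enters nowhere else.

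The closest earlier results on $\mathcal E$ are the local description in [7] for one hidden layer, and the construction in [9, 12] of particular trajectories issuing from the origin. To our knowledge, the set of all trajectories with an infinite past has not been studied at any depth. From [14] and from Gesmundo [8] we borrow the idea of classifying networks and their critical points as quiver representations.

*Structure of the paper.* Section 2 characterizes the attractor and states the main theorem. Section 3 studies the Hessian near critical points. Section 4 proves the theorem, and Section 5 lists some remaining questions.

*Notations.* Matrices carry the Frobenius inner product and norm. We write $\dim_{\rm H}$ for Hausdorff dimension and $\nabla^2L$ for the Hessian. The letter $K$ denotes positive constants that may change from line to line. Basic facts on semialgebraic sets are taken from [5].

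## 2. System Model and Main Results

### 2.1. Problem Setup

Consider a network with $H\ge1$ hidden layers. Put $N=H+1$, let $d_0=d_x,d_1,\dots,d_N=d_y$ be the widths, and let $V_j=\mathbb R^{d_j}$. The state space $\mathcal X$, of dimension $n$, consists of the tuples $W=(W_1,\dots,W_N)$ with $W_j:V_{j-1}\to V_j$. We use the reduced loss of [7],
$$L(W)=\tfrac12\|M\|^2,\qquad M=\Sigma-P,\qquad P=W_N\cdots W_1,$$
where $\Sigma=[\,\mathrm{diag}(\sigma_1,\dots,\sigma_{d_y})\mid 0\,]$. We also set $A=W_N\cdots W_2$ and $L_0=\frac12\|\Sigma\|^2$. The following assumptions, taken from [7], are in force throughout.

**Assumption 1** (No Bottleneck). $d_j\ge d_y$ for all $j$.

**Assumption 2** (Generic Target). $\sigma_1>\dots>\sigma_{d_y}>0$.

The gradient descent dynamics (GDD) is $\dot W=-\nabla L$, that is,
$$\dot W_j=G_j:=(W_N\cdots W_{j+1})^{\mathsf T}M\,(W_{j-1}\cdots W_1)^{\mathsf T}.\tag{1}$$
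We denote its flow by $\Phi_t$.

**Definition 2.1.** The set $\mathcal E$ consists of the points whose GDD trajectory is defined for all $t\in\mathbb R$. The *zero-product variety* is $\mathcal Z=\{W:P=0\}$.

### 2.2. Analysis in Negative Time

We first recall two known facts.

**Theorem 2.2** (Łojasiewicz [13]). *For any polynomial $L$, a solution of $\dot a=\pm\nabla L(a)$ that is bounded on $[0,\infty)$ converges to a critical point $y$, and $\|a(t)-y\|=O(t^{-\alpha})$ for some $\alpha>0$.*

**Lemma 2.3** (Invariants [7]). *The matrices $C_j=W_{j+1}^{\mathsf T}W_{j+1}-W_jW_j^{\mathsf T}$ are constant along trajectories. For every $\beta\ge0$, the sublevel sets of $L$ in $\mathcal X_\beta=\{\max_j\|C_j\|\le\beta\}$ are compact.*

*Proof.* The first claim follows from $W_{j+1}^{\mathsf T}G_{j+1}=G_jW_j^{\mathsf T}$. If the second failed, normalizing an unbounded sequence would give a point of norm one with $P=0$ and all $C_j=0$. At such a point $PP^{\mathsf T}=(W_NW_N^{\mathsf T})^N$ and all layers have the same norm. Hence $W=0$, a contradiction. ∎

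Every trajectory thus exists and converges as $t\to+\infty$, and $\mathcal E=\bigcap_{t>0}\Phi_t(\mathcal X)$. The next estimate does not depend on the invariants.

**Lemma 2.4** (Uniform Decay). *For every $W\in\mathcal X$ and $t>0$,*
$$L(\Phi_tW)\le L_0+\Big(\frac{2d_y^2}{Ht}\Big)^{1+1/H}.$$

*Proof.* Let $e=L-L_0$. We may assume $e>0$ on $[0,t]$. Multiplying the matrices in (1) gives
$$G_N\cdots G_1P^{\mathsf T}=(MP^{\mathsf T})^N.$$
Put $s=-\operatorname{tr}(MP^{\mathsf T})=e+\frac12\|P\|^2$. Some eigenvalue of $MP^{\mathsf T}$ has modulus at least $s/d_y$. By the arithmetic-geometric mean inequality,
$$(s/d_y)^N\le\|P\|\prod_j\|G_j\|\le\sqrt{2s}\,\big(\|\nabla L\|^2/N\big)^{N/2}.$$
Since $s\ge e$, we get $\dot e\le-Ne^{2-1/N}/(2d_y^2)$. Hence $\frac{d}{dt}e^{-H/N}\ge H/(2d_y^2)$, and we integrate. ∎

**Proposition 1** (The Global Attractor).

1. *If $W\in\mathcal E$, then $L\le L_0$ along its trajectory, which converges to a critical point as $t\to-\infty$. If $W\notin\mathcal E$, then $L$ tends to infinity at a finite negative time.*
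2. *The set $\mathcal E$ is closed. For each $\beta$, the set $\mathcal E\cap\mathcal X_\beta$ is compact, and*
$$\lim_{t\to\infty}\ \sup_{W\in\mathcal X_\beta}\operatorname{dist}(\Phi_tW,\ \mathcal E\cap\mathcal X_\beta)=0.$$

*Proof.* On $\mathcal E$, Lemma 2.4 can be applied from arbitrarily early times, so $L\le L_0$. The trajectory is then bounded by Lemma 2.3, and Theorem 2.2 applies. Outside $\mathcal E$, the norm blows up at a finite negative time, and so does $L$ by Lemma 2.3. The complement of $\mathcal E$ thus consists of the points whose trajectory meets $\{L>L_0\}$, and it is open.

The set $\mathcal B=\mathcal X_\beta\cap\{L\le L_0+1\}$ is compact and forward invariant. By Lemma 2.4 it contains $\Phi_t(\mathcal X_\beta)$ for large $t$. The compact sets $\Phi_t(\mathcal B)$ decrease to $\mathcal E\cap\mathcal X_\beta$, which proves the last claim. ∎

### 2.3. The Attractor and the Zero-Product Variety

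Let $c=n-\dim\mathcal Z$. Then
$$c=\min_{0=r_0\le r_1\le\dots\le r_N=d_y}\ \sum_{j=1}^N(r_j-r_{j-1})(d_{j-1}-r_{j-1}).\tag{2}$$
To see this, partition $\mathcal Z$ by the ranks $r_j=\operatorname{rank}(W_N\cdots W_{j+1})$. Once $W_N,\dots,W_{j+1}$ are chosen, $W_j\mapsto W_N\cdots W_j$ is a linear map onto a copy of $\mathbb R^{r_j\times d_{j-1}}$. The matrices of rank $r_{j-1}$ in that space form a nonempty manifold whose codimension is the $j$-th term of (2). Closed forms for $c$ are given in [14].

**Theorem 2.5** (Main Result). *For every $H\ge1$:*

1. *$\mathcal X\setminus\mathcal E$ is diffeomorphic to $\mathcal X\setminus\mathcal Z$.*
2. *As $s\to0^+$, the sets $s\mathcal E$ converge to $\mathcal Z$: all their cluster points lie in $\mathcal Z$, and $\operatorname{dist}(W,s\mathcal E)\to0$ for every $W\in\mathcal Z$.*
3. *$\dim_{\rm H}\mathcal E=\dim\mathcal Z=n-c$.*

**Corollary 2.6** (Critical Width). *The attractor has the same dimension as the set of global minima if $\min(d_1,\dots,d_H)\ge d_x+d_y-1$. Otherwise its dimension is strictly larger.*

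*Proof.* At a global minimum $A$ is onto, so $P$ is a submersion there and the minima have codimension $d_xd_y$. Taking $r_1=d_y$ in (2) gives $c\le d_xd_y$.

If all hidden widths are at least $d_x+d_y-1$, the $j$-th term of (2) is at least $(r_j-r_{j-1})d_x$, so $c=d_xd_y$. If $d_j\le d_x+d_y-2$ for a hidden layer $j$, take $r_1=\dots=r_j=d_y-1$ and $r_{j+1}=d_y$. The sum is then $(d_y-1)d_x+d_j-d_y+1<d_xd_y$. ∎

**Remark 1.** By [2, 14], $c/2$ is the real log canonical threshold of $\|P\|^2$, which is the learning coefficient when the true function is zero. By [14], $c$ is also unchanged when the widths are permuted. The codimension of the attractor therefore does not depend on the order of the hidden layers.

**Remark 2.** If all widths equal $d$, then (2) gives $c=\lceil3d^2/4\rceil$ for $H=1$, and $c=d(d+1)/2$ for $N\ge d$. For $H=1$ and $d=2$, the minima have dimension $4$ in $\mathbb R^8$ and the attractor has dimension $5$. The extra dimension comes from the saddles that fit only the *smaller* singular value. They form a manifold of dimension $3$, and each has two unstable directions.

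## 3. Study of Critical Points

### 3.1. Stratification of the Critical Set

At a critical point, $A^{\mathsf T}M=0$, so $P$ is the orthogonal projection of $\Sigma$ onto the range of $A$. Moreover $MP^{\mathsf T}=G_NW_N^{\mathsf T}=0$, so this range is invariant under $\Sigma\Sigma^{\mathsf T}$. Hence, as in [4, 7], $P$ is obtained from $\Sigma$ by keeping the $\sigma_i$ with $i$ in some set $S\subset\{1,\dots,d_y\}$ and erasing the others. We put a bar on quantities evaluated at a critical point $\bar W$.

**Lemma 3.1** (Error Bound). *Near any critical point $\bar W$, one has $\|P-\bar P\|\le K\|\nabla L(W)\|$.*

*Proof.* The matrices $P^{\mathsf T}M=W_1^{\mathsf T}G_1$ and $MP^{\mathsf T}=G_NW_N^{\mathsf T}$ are $O(\|\nabla L\|)$. It therefore suffices to show that $P\mapsto(P^{\mathsf T}M,MP^{\mathsf T})$ has injective differential at $\bar P$. An element $\Delta$ of its kernel satisfies
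$$\Delta^{\mathsf T}\bar M=\bar P^{\mathsf T}\Delta,\qquad \bar M\Delta^{\mathsf T}=\Delta\bar P^{\mathsf T}.$$
Let $S'=\{1,\dots,d_y\}\setminus S$. The first equation forces every entry of $\Delta$ to vanish, except possibly $\Delta_{ik}$ and $\Delta_{ki}$ with $i\in S$ and $k\in S'$. For these, the two equations give $\sigma_k\Delta_{ki}=\sigma_i\Delta_{ik}$ and $\sigma_k\Delta_{ik}=\sigma_i\Delta_{ki}$. They vanish too, by Assumption 2. ∎

The group $\mathbb G=\prod_{j=0}^N GL(V_j)$ acts linearly on $\mathcal X$ by $(g\cdot W)_j=g_jW_jg_{j-1}^{-1}$. For a critical residual $\bar M$, define
$$f(W)=\langle\bar M,P\rangle,\qquad \mathbb G_{\bar M}=\{g\in\mathbb G:\ g_0\bar M^{\mathsf T}g_N^{-1}=\bar M^{\mathsf T}\}.$$
The function $f$ is invariant under $\mathbb G_{\bar M}$. We write $\mathfrak g$ for the Lie algebra of this subgroup.

**Lemma 3.2** (Strata). *The critical set is a finite union of submanifolds $\mathcal Y$ such that, at each $\bar W\in\mathcal Y$,*
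$$T_{\bar W}\mathcal Y\subset(\mathfrak g\cdot\bar W)\cap\ker DP(\bar W).$$

*Proof.* Fix one of the finitely many values of $\bar P$. A critical point with this product defines a cycle of maps $V_0\to V_1\to\dots\to V_N\to V_0$, the last one being $\bar M^{\mathsf T}$. Since $\bar M^{\mathsf T}\bar P=0$, the resulting endomorphism of $\bigoplus_jV_j$ is nilpotent. By the graded Jordan normal form, it has a Jordan basis each of whose vectors lies in one of the $V_j$.

There are thus finitely many such cycles up to isomorphism, and an isomorphism between two of them is an element of $\mathbb G_{\bar M}$. The critical points with product $\bar P$ therefore lie in finitely many $\mathbb G_{\bar M}$-orbits. These orbits are semialgebraic submanifolds. Intersect each with the set of these critical points, and partition the intersection into finitely many semialgebraic submanifolds. ∎

### 3.2. The Hessian Near a Critical Point

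The variety $\mathcal Z$ enters the upper bound through the following count.

**Proposition 2** (Negative Eigenvalues). *Let $\bar W$ belong to a stratum $\mathcal Y$. There is $K$ such that, for all $W$ near $\bar W$, the Hessian $\nabla^2L(W)$ has at most $n-c-\dim\mathcal Y$ eigenvalues below $-K\|\nabla L(W)\|$.*

*Proof.* *Step 1: a subspace along which $P$ is affine.* Let $r=\operatorname{rank}\bar A$, $U_1=\ker\bar A$, and $U_j=\bar W_jU_{j-1}$ for $j\ge2$. Thus $U_N=0$. For $W$ near $\bar W$, we construct continuously varying subspaces $R_j=R_j(W)$ such that
$$V_j=U_j\oplus R_j\quad(1\le j\le N),\qquad W_jR_{j-1}\subset R_j\quad(2\le j\le N).$$
Start with $R_N=V_N$. Given $R_j$, the map $U_{j-1}\to V_j/R_j$ induced by $W_j$ is onto at $\bar W$, hence nearby. Therefore $U_{j-1}+W_j^{-1}(R_j)=V_{j-1}$. Let $R_{j-1}$ be the orthogonal complement of $U_{j-1}\cap W_j^{-1}(R_j)$ in $W_j^{-1}(R_j)$.

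Set $R_0=0$ and
$$F(W)=\{w\in\mathcal X:\ w_jV_{j-1}\subset R_j\ \text{ and }\ w_jR_{j-1}=0\ \text{ for all }j\}.$$
For $w\in F(W)$, every term of $P(W+w)$ containing two factors of $w$ vanishes. Indeed, the first factor maps into some $R_j$, the layers of $W$ preserve this chain of subspaces, and the next factor of $w$ kills it. Hence
$$D^2P(W)[w,w]=0\qquad\text{for }w\in F(W).\tag{3}$$

*Step 2: its dimension.* Write $F=F(\bar W)$ and $T=T_{\bar W}\mathcal Y$. We claim that
$$\dim F-\dim(F\cap T)\ge c.\tag{4}$$
Let a prime denote deletion of the first layer, and let $\mathcal T\subset\mathcal X'$ be the tangent space at $\bar W'$ to its $\mathbb G$-orbit. The linear space
$$\mathcal S=\{W'\in\mathcal X':\ W_jU_{j-1}\subset U_j\ \text{ for }j\ge2\}$$
contains $\bar W'$ and is a complement of $F'$. On $\mathcal S$ one has $AU_1=0$. The action therefore maps $\mathbb G\times\mathcal S$ into $\{\operatorname{rank}A\le r\}$, and its differential at $(1,\bar W')$ has image $\mathcal S+\mathcal T$. So $\{\operatorname{rank}A\le r\}$ has codimension at most $\dim F'-\dim(F'\cap\mathcal T)$ in $\mathcal X'$.

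Above each point of this set, $AW_1=0$ imposes at most $rd_x$ linear conditions on $W_1$. Since $\dim F=rd_x+\dim F'$, we obtain
$$c\le\dim F-\dim(F'\cap\mathcal T).$$
By Lemma 3.2, $w\mapsto w'$ maps $F\cap T$ into $F'\cap\mathcal T$. This map is injective: if $w'=0$, then $\bar Aw_1=DP(\bar W)w=0$, so $w_1$ takes values in $U_1\cap R_1=0$. This proves (4).

*Step 3: the Hessian.* Choose a subspace $\mathfrak h\subset\mathfrak g$ that $\xi\mapsto\xi\cdot\bar W$ maps isomorphically onto a complement of $F\cap T$ in $T$. For $W$ near $\bar W$, the sum
$$E(W)=F(W)\oplus\mathfrak h\cdot W$$
is direct, with bounded projections. By (4), its dimension is at least $c+\dim\mathcal Y$.

Differentiating the identity $Df(W)[\xi\cdot W]=0$ gives
$$D^2f(W)[\xi\cdot W,w]=-Df(W)[\xi\cdot w]\qquad(\xi\in\mathfrak g,\ w\in\mathcal X).$$
Together with (3), this yields $|D^2f[w,w]|\le K\|\nabla f\|\|w\|^2$ on $E(W)$. Lemma 3.1 gives $\|M-\bar M\|\le K\|\nabla L\|$, and therefore also $\|\nabla f\|\le K\|\nabla L\|$. For $w\in E(W)$ we conclude that
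$$D^2L[w,w]=\|DP\,w\|^2-D^2f[w,w]-\langle M-\bar M,D^2P[w,w]\rangle\ \ge\ -K\|\nabla L\|\,\|w\|^2 .$$
The min-max principle finishes the proof. ∎

## 4. On the Shape and the Dimension of the Attractor

### 4.1. Topology and the Lower Bound

*Proof of Item 1 of Theorem 2.5.* Fix $b>L_0$. The level set $\mathcal N=\{L=b\}$ is disjoint from $\mathcal E$ and from $\mathcal Z$. In particular it contains no critical point.

By Proposition 1 and Lemma 2.4, every trajectory outside $\mathcal E$ crosses $\mathcal N$ exactly once, transversally. The flow of the complete vector field $\nabla L/(1+\|\nabla L\|^2)$ therefore gives a diffeomorphism $\mathbb R\times\mathcal N\to\mathcal X\setminus\mathcal E$. We record that, as a consequence,
$$\mathcal X\setminus\mathcal E\ \text{ retracts onto }\ \{L\ge b\}\subset\mathcal X\setminus\mathcal Z.\tag{5}$$

If $W\notin\mathcal Z$, then $L(sW)=L_0-s^N\langle\Sigma,P\rangle+\frac12s^{2N}\|P\|^2$ takes the value $b$ at exactly one $s>0$, with nonzero derivative. Dilation thus gives a diffeomorphism $(0,\infty)\times\mathcal N\to\mathcal X\setminus\mathcal Z$. ∎

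The next argument is an instance of Ważewski's retract method. It uses the fact that a real algebraic set carries a fundamental class in Borel–Moore homology modulo $2$ [6].

*Proof of Item 2 and of $\dim_{\rm H}\mathcal E\ge n-c$.* By the homogeneity of (1), $s\mathcal E$ is the attractor for the target $s^N\Sigma$. Proposition 1 gives $\|P\|\le2s^N\|\Sigma\|$ on it, so all cluster points lie in $\mathcal Z$.

Let $Z_0\in\mathcal Z$ be a point near which $\mathcal Z$ is a manifold, say of codimension $k\ge1$. Such points are dense in $\mathcal Z$, and $k=c$ occurs. Let $D$ be a small closed ball centered at $0$ in the normal space at $Z_0$. For all small $u\in T_{Z_0}\mathcal Z$, the disk $D_u=Z_0+u+D$ meets $\mathcal Z$ at a single interior point, transversally. Moreover, $\|P\|\ge\rho$ on $\partial D_u$ for some $\rho>0$ independent of $u$.

The inclusion $\partial D_u\to\mathcal X\setminus\mathcal Z$ has no continuous extension to $D_u$. To see this, let $\mathcal Z_0\subset\mathcal Z$ be the Zariski closure of a semialgebraic neighborhood of $Z_0$ in $\mathcal Z$ on which $\mathcal Z$ is a manifold. It has codimension $k$. Gluing an extension to $D_u$ would give a $k$-cycle in $\mathbb R^n$ with odd intersection number with $\mathcal Z_0$. This is impossible, because every such cycle is a boundary.

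Suppose now that $2s^N\|\Sigma\|<\rho$. For the target $s^N\Sigma$, the loss on $\partial D_u$ exceeds its value at the origin. If $D_u$ missed $s\mathcal E$, then (5), with a suitable $b$, would provide the forbidden extension. Hence every $D_u$ meets $s\mathcal E$.

As $D$ can be arbitrarily small, Item 2 follows. Taking $k=c$, we also see that the orthogonal projection of $s\mathcal E$ onto $T_{Z_0}\mathcal Z$ has nonempty interior. Thus $\dim_{\rm H}\mathcal E\ge n-c$. ∎

### 4.2. The Upper Bound

#### 4.2.1. Non-Oscillation and Quasi-Convex Cells

We use two results from tame geometry, stated only in the generality we need.

**Theorem 4.1** (Non-Oscillation [18, 19]). *Let $L$ be a polynomial on $\mathbb R^n$, and let $a(t)$ be a solution of $\dot a=\nabla L(a)$ that converges as $t\to\infty$. For every polynomial $Q$, the sign of $Q(a(t))$, in $\{-1,0,1\}$, is eventually constant.*

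**Theorem 4.2** (Kurdyka–Parusiński [11]). *Every semialgebraic family $(\Omega_\mu)$ of subsets of $\mathbb R^k$ splits into finitely many semialgebraic families $(\Omega^\iota_\mu)$ such that any two points $v,v'\in\Omega^\iota_\mu$ are joined in $\Omega^\iota_\mu$ by a path of length at most $\Lambda\|v-v'\|$. The constant $\Lambda$ depends only on $k$.*

By Theorem 4.1, the coordinates of $a$ generate over $\mathbb R$ a Hardy field, that is, a field of germs at $+\infty$ closed under differentiation. It is contained in a real closed Hardy field $\mathbb F$ that also contains $t$ [15]. Every element of $\mathbb F$ has a limit in $[-\infty,\infty]$. Since $1/t$ is not integrable,
$$u\in\mathbb F\ \text{ bounded}\quad\Longrightarrow\quad t\dot u\to0,\tag{6}$$
and by iteration $u^{(k)}=o(t^{-k})$ for all $k\ge1$.

#### 4.2.2. Unstable Sets of Degenerate Critical Points

The following statement does not involve networks.

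**Proposition 3** (Dimension of Unstable Sets). *Let $L$ be a polynomial on $\mathbb R^n$ and $\mathcal Y$ a submanifold of critical points. Suppose that for each $y\in\mathcal Y$ there is $K$ such that, for all $x$ near $y$, the Hessian $\nabla^2L(x)$ has at most $m$ eigenvalues below $-K\|\nabla L(x)\|$. Then the initial points of the solutions of $\dot a=\nabla L(a)$ that converge to a point of $\mathcal Y$ form a set of Hausdorff dimension at most $\dim\mathcal Y+m$.*

The idea is to describe a trajectory by its successive time derivatives, normalized by the different scales of the Hessian. Theorem 4.2 then shows that the difference of two trajectories obeys a nearly diagonal linear system, even when they are too far apart for a Taylor expansion to be useful. A cone argument of Hadamard–Perron type concludes.

*Proof.* Define polynomial maps by $J_0(x)=x$ and $J_{k+1}=DJ_k\,\nabla L$, so that $a^{(k)}=J_k(a)$ for every solution $a$. For $\mu\in(0,\infty)^p$, put
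$$\Psi_\mu(x)=\Big(\frac{J_k(x)}{\mu_1\cdots\mu_k}\Big)_{0\le k\le p},\qquad\Gamma_\mu=\Psi_\mu(\mathbb R^n).$$
Each $\Gamma_\mu$ is a graph over $\mathbb R^n$, hence a manifold. Fix $\eta>0$. In Steps 1 to 3 we consider one solution $a$ with limit $y\in\mathcal Y$.

*Step 1: the scales of the Hessian.* Since $\mathbb F$ is real closed, $\nabla^2L(a(t))$ has eigenvalues $\lambda_i\in\mathbb F$ and an orthonormal basis of eigenvectors $e_i(t)\in\mathbb F^n$. Put in group $1$ the eigenvalues that are $O(1/t)$, if there are any, and set $\ell_1=1/t$. Group the others by order of magnitude, and let $\ell_j$ be the modulus of one eigenvalue of group $j$. We number the groups $1,\dots,p$ so that $\ell_j/\ell_{j+1}\to0$.

Let $j_i$ be the group of $\lambda_i$, and set
$$\bar e_i=\lim e_i(t),\qquad b_i=\lim\lambda_i/\ell_{j_i}.$$
Then $b_i\ne0$ whenever $j_i\ge2$. By (6), $\|\nabla L(a)\|=\|\dot a\|=o(1/t)$. The hypothesis therefore shows that *at most $m$ of the $b_i$ are negative*.

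Since $1/t\le\ell_j\le K$ for large $t$, the limit of $t\dot\ell_j/\ell_j$ lies in $[-1,0]$. With (6), this gives, for $l\ge1$,
$$e_i^{(l)}=o(t^{-l}),\qquad(\lambda_ie_i)^{(l)}=O(\ell_{j_i}t^{-l}).\tag{7}$$

*Step 2: the limit tangent space.* We claim that the tangent space of $\Gamma_{\ell(t)}$ at $\Psi_{\ell(t)}(a(t))$ converges to the $n$-dimensional space $\Pi$ of vectors $v=(v_0,\dots,v_p)$ satisfying, for all $i$,
$$\langle\bar e_i,v_{j_i}\rangle=b_i\langle\bar e_i,v_{j_i-1}\rangle,\qquad\langle\bar e_i,v_k\rangle=0\quad\text{for }k\notin\{j_i-1,j_i\}.\tag{8}$$

A unit tangent vector at time $t$ has the form $v_k=\delta^{(k)}(t)/(\ell_1\cdots\ell_k)$, where $\delta$ solves $\dot\delta=\nabla^2L(a)\,\delta$. Fix $i$ and drop it from the notation. Differentiating $\langle e,\dot\delta\rangle=\langle\lambda e,\delta\rangle$ a number $k<p$ of times gives
$$\langle e,\delta^{(k+1)}\rangle-\lambda\langle e,\delta^{(k)}\rangle=\sum_{l=1}^k\binom kl\Big(\langle(\lambda e)^{(l)},\delta^{(k-l)}\rangle-\langle e^{(l)},\delta^{(k+1-l)}\rangle\Big).$$
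After division by $\ell_1\cdots\ell_k$, this becomes, uniformly in $v$,
$$\ell_{k+1}\langle e,v_{k+1}\rangle-\lambda\langle e,v_k\rangle=o(\ell_{k+1}+\ell_j).\tag{9}$$
Indeed, for $k=0$ the right-hand side is zero. For $k\ge1$, (7) bounds it by $o(1/t)+O(\ell_j/(t\ell_k))$, which suffices unless $k=1$ and $j\ge2$. In that case it equals $t\dot\lambda\langle e,v_0\rangle+o(\ell_j)$. Here $t\dot\lambda=O(\ell_j)$, and $\langle e,v_0\rangle\to0$ by the case $k=0$.

Now divide (9) by the larger of $\ell_{k+1}$ and $\ell_j$. We get $\langle e,v_k\rangle\to0$ if $k+1<j$, and $\langle e,v_{k+1}\rangle\to0$ if $k+1>j$. If $k+1=j$, we get $\langle e,v_j\rangle-b\langle e,v_{j-1}\rangle\to0$. These are the relations (8).

*Step 3: countably many classes.* We attach to $a$ a finite list of data, each taken from a countable set. By Theorem 2.2 and (6), there is a rational $\alpha>0$ such that, for large $t$,
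$$\|a(t)-y\|\le t^{-\alpha},\qquad\|a^{(k)}(t)\|\le t^{-\alpha-k}\quad(1\le k\le p).\tag{10}$$
Choose a rational $\gamma\in(0,\min(\alpha,1))$ such that $3\gamma<|b_i|$ for all nonzero $b_i$ and
$$\frac{\gamma+\alpha\dim\mathcal Y}{\alpha-\gamma}\le\dim\mathcal Y+\eta.\tag{11}$$

The functions $z_i(v)=\langle\bar e_i,v_{j_i-1}\rangle$ are coordinates on $\Pi$. Let $\Lambda$ be the constant of Theorem 4.2 for $\mathbb R^{n(p+1)}$. For a small rational $\varepsilon>0$, every $v$ with $\operatorname{dist}(v,\Pi)\le\Lambda\varepsilon\|v\|$ satisfies
$$|\langle\bar e_i,v_{j_i}\rangle-b_iz_i|\le\tfrac\gamma2|z|_\infty\quad\text{for all }i,\qquad\|v_0\|\le2\sqrt n\,|z|_\infty.\tag{12}$$
The same $\varepsilon$ can be used for all nearby orthonormal bases $(\bar e_i)$ and numbers $b_i$. Replace the basis and the nonzero $b_i$ by approximations from fixed countable dense sets, and redefine $\Pi$ and $z$ accordingly. If the approximations are close enough, the signs of the $b_i$, the inequalities $3\gamma<|b_i|$ and (12) are preserved. Moreover, for large $t$, the unit tangent vectors of Step 2 are within $\varepsilon/2$ of $\Pi$.

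Let $\Omega_\mu$ be the set of points of $\Gamma_\mu$ at which all unit tangent vectors are within $\varepsilon$ of $\Pi$. This is a semialgebraic family. For each choice of $(p,\Pi,\varepsilon)$, fix a decomposition $(\Omega_\mu^\iota)$ as in Theorem 4.2. Integrating along the paths it provides, we see that
$$\text{the difference of any two points of the same }\Omega^\iota_\mu\text{ satisfies (12).}\tag{13}$$

Consider $\mu=(1/t,\theta_2\ell_2,\dots,\theta_p\ell_p)$, with $\theta$ in a small neighborhood of $(1,\dots,1)$. For large $t$, the point $\Psi_\mu(a(t))$ lies in $\Omega_\mu$. The piece containing it is determined by the signs of finitely many polynomials in $\theta$ with coefficients in $\mathbb F$. After division by a coefficient of largest modulus, each nonzero one converges to a nonzero real polynomial. On a small closed box avoiding the zeros of these limits, all signs are eventually constant. Hence there are an index $\iota$ and rationals $\theta_j^0\ge1/2$ and $h>0$ such that, for large $t$,
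$$\Psi_\mu(a(t))\in\Omega_\mu^\iota\quad\text{whenever}\quad\mu_1=\frac1t\ \text{ and }\ \Big|\log\frac{\mu_j}{\theta_j^0\ell_j(t)}\Big|\le h\ \text{ for }j\ge2.\tag{14}$$

Choose a rational $\kappa\in(0,1)$ with $4p\kappa\log3\le\gamma h$. There are rationals $\nu_j\in[-1,0]$ such that, for large $t$ and $j\ge2$,
$$|t\dot\ell_j/\ell_j-\nu_j|\le\kappa,\qquad \frac{8p}{\gamma t}\le\ell_j\le\|\nabla^2L(a(t))\|.\tag{15}$$
Finally, choose an integer $t_0\ge1$ from which (10), (14) and (15) hold, and a compact set $\mathcal Y_0\ni y$ from a fixed countable exhaustion of $\mathcal Y$.

Two solutions belong to the same *class* if they have the same data
$$p,\ (j_i),\ (\bar e_i),\ (b_i),\ \alpha,\ \gamma,\ \varepsilon,\ \iota,\ \theta^0,\ h,\ \kappa,\ (\nu_j),\ t_0,\ \mathcal Y_0 .$$
Each solution keeps its own functions $\ell_j$. There are countably many classes, and we now fix one. The constants $K$ below depend only on this class.

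*Step 4: subdividing the class.* Let $T>t_0$. We split the class into at most $KT^{\gamma+\alpha\dim\mathcal Y}$ parts, such that two solutions $a,\tilde a$ in the same part satisfy
$$\|y-\tilde y\|\le T^{-\alpha},\qquad|\log\ell_j-\log\tilde\ell_j|\le h\ \text{ on }[t_0,T].\tag{16}$$
The first condition costs $KT^{\alpha\dim\mathcal Y}$ parts, since $\mathcal Y_0$ is a compact subset of a submanifold.

For the second, let $\tau=\log t$. By (15), each $u_j=\log\ell_j-\nu_j\tau$, for $j\ge2$, is $\kappa$-Lipschitz in $\tau$, and its value at $t_0$ is bounded over the class. Record the integers $\lfloor2u_j/h\rfloor$ at values of $\tau$ spaced by $h/(4\kappa)$, starting from $\log t_0$. Successive integers differ by at most one, so there are at most $K\,3^{4p\kappa\log T/h}\le KT^\gamma$ records. Two functions with the same record differ by at most $h$.

*Step 5: comparing two solutions.* Fix a part and a reference solution in it. Put $\mu_1=1/t$ and $\mu_j=\theta_j^0\ell_j$ for $j\ge2$, using the functions $\ell_j$ of the reference solution. For any $a,\tilde a$ in the part, let
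$$v=\Psi_\mu(a)-\Psi_\mu(\tilde a),\qquad z_i=z_i(v).$$
By (13), (14) and (16), the inequalities (12) hold on $[t_0,T]$. By the definition of $\Psi_\mu$,
$$\dot v_{j-1}=\mu_jv_j-\Big(\sum_{l<j}\frac{\dot\mu_l}{\mu_l}\Big)v_{j-1}.$$
The sum is empty for $j=1$. For $j\ge2$, (15) bounds its modulus by $2p/t\le\gamma\mu_j/2$. Therefore
$$|\dot z_i-\mu_{j_i}b_iz_i|\le\gamma\mu_{j_i}|z|_\infty.\tag{17}$$

Let $\zeta_+=\max_{b_i\ge0}|z_i|$ and $\zeta_-=\max_{b_i<0}|z_i|$, an empty maximum being zero. Suppose that $\zeta_+(t_0)>\zeta_-(t_0)$. As long as $\zeta_+\ge\zeta_-$, the function $t^\gamma\zeta_+$ is nondecreasing. This follows from (17), because a nonnegative $b_i$ either exceeds $3\gamma$, or is zero with $\mu_{j_i}=1/t$.

Suppose equality $\zeta_+=\zeta_-$ first occurred at a time $t_1\le T$, with $\zeta_-=|z_i|$ and $b_i<0$. Since $b_i<-3\gamma$ and $\mu_{j_i}\ge1/t$, (17) would make the derivative of $t^\gamma|z_i|$ negative at $t_1$. Then $|z_i|>\zeta_+$ just before $t_1$, a contradiction. Thus $t^\gamma\zeta_+$ is nondecreasing on $[t_0,T]$.

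On the other hand, (10) and (16) give $|z(T)|_\infty\le3T^{-\alpha}$. In all cases, therefore,
$$\zeta_+(t_0)\le\max\big(\zeta_-(t_0),\,3T^{\gamma-\alpha}\big).\tag{18}$$

*Step 6: covering.* Let $s=T^{\gamma-\alpha}$. The coordinates $z_i\big(\Psi_{\mu(t_0)}(a(t_0))\big)$ with $b_i<0$ are at most $m$ in number, and by (10) they are bounded independently of $T$. Split each part into $Ks^{-m}$ subsets on which they vary by at most $s$. By (18) and the second inequality of (12), the points $a(t_0)$ of one subset form a set of diameter at most $Ks$.

The points $a(t_0)$ of the whole class are thus covered by $KT^{\gamma+\alpha\dim\mathcal Y}s^{-m}$ sets of diameter $Ks$. Letting $T\to\infty$ and using (11), we find that they form a set of Hausdorff dimension at most $\dim\mathcal Y+m+\eta$. The same holds for the points $a(0)$, which depend smoothly on $a(t_0)$. It remains to take the union over all classes and let $\eta\to0$. ∎

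#### 4.2.3. End of the Proof of Theorem 2.5

By Proposition 1 and Lemma 3.2, the trajectory of each point of $\mathcal E$ converges, as $t\to-\infty$, to a point of one of finitely many strata $\mathcal Y$. Reversing time turns the GDD into $\dot a=\nabla L(a)$. By Proposition 2, we can apply Proposition 3 to each stratum with $m=n-c-\dim\mathcal Y$. Hence $\dim_{\rm H}\mathcal E\le n-c$. Together with Section 4.1, this proves Item 3. ∎

## 5. Conclusion

The weights that can result from arbitrarily long training of a linear network form a global attractor. The data determine where this set lies. Its dimension, its asymptotic cone and the topology of its complement are those of the zero-product variety, and depend on the architecture alone. Below the width $d_x+d_y-1$, the dimension of the attractor is carried by trajectories that come from saddle points.

Several questions remain. Our covering argument loses an arbitrarily small exponent, so it does not show that $\mathcal E$ has locally finite Hausdorff measure in dimension $n-c$. We used Assumption 2 to isolate the critical products and to obtain Lemma 3.1, and we have not treated repeated or vanishing singular values. Finally, Proposition 3 applies to every polynomial loss. It would be interesting to know whether the attractor and the learning coefficient are related in the same way for other polynomial models, such as tensor factorizations.
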